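\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}{Example}[section]

\def\R{\mathbb R}
\def\d{\mathrm d}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\S{\mathcal S}
\def\A{\mathscr A}
\def\one{\mathbf 1}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Optimal decay rates of non-homogeneous regime-switching diffusion processes with countably many states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best $p$-th moment decay guaranteed by a common Lyapunov function which decays at rate $c_i\psi(t)$ in state $i$. Here $c$ is bounded, $\psi$ decreases to zero and is not integrable, and the switching is an independent Markov chain. For a finite chain the best order is the stationary mean $\pi(c)$, so the two-state theorem of Li and Shao is optimal. For an infinite positive recurrent chain there is a phase transition: if $c_i\to c_\infty$ and $(1/\psi)'$ has a limit, the best order is $\min\{\pi(c),c_\infty+\alpha\}$, where $\alpha$ is a moment index of the return time. Without the condition on $\psi$ we prove a weaker bound and show that it is attained. For $\psi(t)=1/(1+t)$ and $c$ constant outside a finite set, we find the decay up to constant factors, assuming an $L\log L$ condition at one critical value. We also find the exact exponent for null recurrent chains whose return times have regularly varying tails of index in $(-1,0)$, when $c$ has finite support and positive invariant mass.
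\end{abstract}

\section{Introduction}

This paper asks how far the known results on algebraic stability of regime-switching diffusion processes can be improved. We consider
\begin{equation}\label{sde}
\d X_t=b(t,X_t,\La_t)\,\d t+\sigma(t,X_t,\La_t)\,\d B_t,\qquad (X_0,\La_0)=(x_0,i_0)\in\R^d\times\S,
\end{equation}
where $(\La_t)$ is an irreducible recurrent Markov chain on a finite or countable set $\S$, independent of the Brownian motion $(B_t)$. See \cite{MY,YZ} for the general theory. Let $L_t^{(i)}$ be the generator of the diffusion in the fixed state $i$, including the term $\partial_t$. The individual states are described by one Lyapunov function $\rho\in C^{1,2}(\R^+\times\R^d)$:
\begin{equation}\label{A}
\rho(t,x)\ge |x|^p,\qquad L_t^{(i)}\rho(t,x)\le -c_i\psi(t)\rho(t,x),\quad i\in\S .
\end{equation}
Here $p>0$, $\psi$ decreases to $0$, and $\Psi(t)=\int_0^t\psi(s)\,\d s\to\infty$.

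Li and Shao \cite[Theorem 2.4]{LS} proved for two states and $0\le c_1<c_2=1$ that
\begin{equation}\label{avg}
\limsup_{t\to\infty}\frac{\log\E|X_t|^p}{\Psi(t)}\le-\pi(c),\qquad \pi(c)=\sum_i\pi_ic_i,
\end{equation}
where $\pi$ is the invariant distribution. For more states, their Proposition 2.5 gives an order which can be smaller than $\pi(c)$. They also showed that, for a finite chain and a common Lyapunov function, one exponentially stable state among algebraically stable ones makes the whole system exponentially stable \cite[Theorem 2.7]{LS}. They mention infinite state spaces without giving results, and they note that the precise decay is hard to compute even for scalar linear equations. The following variants of their examples lead to our questions.

\begin{exam}\label{ex1}
Let $\S=\{0,1,2,\ldots\}$ and $\nu>1$. Let $q_{0j}=j^{-\nu-1}$ and $q_{j0}=1/j$ for $j\ge1$, with no other jumps. This chain has bounded rates and is reversible and positive recurrent. Put $c_0=1+k$ with $k>0$, put $c_j=1$ for $j\geq 1$, and let
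\[
\d X_t=-\frac{c_{\La_t}X_t}{1+t}\,\d t+\sqrt{\frac{c_{\La_t}}{1+t}}\,X_t\,\d B_t,\qquad x_0\ne0 .
\]
In the fixed state $i$ the second moment is $x_0^2(1+t)^{-c_i}$. Does the switched system decay with the averaged order $1+k\pi_0$?
\end{exam}

\begin{exam}\label{ex2}
In Example \ref{ex1}, replace the equation in state $0$ by $\d X_t=-X_t\,\d t+X_t\,\d B_t$. Is the switched system mean square exponentially stable?
\end{exam}

We shall see that in Example \ref{ex1}, as $t\to\infty$,
\begin{equation}\label{three}
\E X_t^2\asymp
\begin{cases}
t^{-1-k\pi_0},& k\pi_0<\nu,\\
t^{-1-\nu}\log t,& k\pi_0=\nu,\\
t^{-1-\nu},& k\pi_0>\nu,
\end{cases}
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. In Example \ref{ex2} the decay is again $t^{-1-\nu}$. Thus averaging is exact up to a finite threshold. Beyond it, even exponential damping in state $0$ gains only a constant factor.

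Theorem \ref{main} gives the general form of this transition, with no regularity assumption on the chain. If the chain is positive recurrent, $c_i\to c_\infty$, and $(1/\psi)'$ has a limit in $[0,\infty]$, then the best order that follows from \eqref{A} is
\[
\min\{\pi(c),\,c_\infty+\alpha\},\qquad \alpha=\sup\{a\ge0:\ \E e^{a\Psi(\tau)}<\infty\},
\]
where $\tau$ is the length of an excursion from a fixed state. The formula can fail without the condition on $\psi$, even for completely monotone $\psi$. We bound the possible loss and show in Proposition \ref{irr} that the bound is attained.

Theorem \ref{two} sharpens the result to constant factors when $\psi(t)=1/(1+t)$ and $c=c_\infty$ outside a finite set; it needs $\E[\tau\log^+\tau]<\infty$ if $\pi(c)=c_\infty+1$. Theorem \ref{null} treats null recurrent chains whose excursion tails are regularly varying with index in $(-1,0)$, for finitely supported $c$ of positive invariant mass. There the exponent solves an equation involving Gamma functions. We do not treat state-dependent switching.

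Let us compare these results with earlier work. For finite $\S$ the problem reduces to a linear system of differential equations, and the order $\pi(c)$ is what classical asymptotic integration \cite{Ea} leads one to expect. The corresponding exponential rates are studied in \cite{BGM}. Grebenkov and Ye \cite{GY} recently obtained an averaged rate, by an adiabatic approximation, for Brownian motion in a bounded domain with decaying boundary killing. Countable switching with time-homogeneous coefficients is studied in \cite{SX,NY}.

The closest negative results that we know concern stochastic approximation, where $\psi$ plays the role of the step size. Durmus et al.\ \cite{DMNSW} bound moments of random matrix products under a drift condition stronger than geometric ergodicity. Their Example 1 shows that, for a constant step size, these moments can diverge when the chain is not geometrically ergodic. Borkar et al.\ \cite{BCDKM} give a divergent example with step size $1/n$ and an unbounded coefficient. These works do not determine the rate for a vanishing $\psi$ and a subgeometrically ergodic chain, which is our main subject.

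Several ingredients of the proofs are familiar. A single long excursion is the usual source of lower bounds for pinning models \cite{Gi} and slowly mixing chains \cite{DGM}. Lyapunov functions built from hitting times are standard in subgeometric ergodicity \cite{TT}. Our correction term of size $\psi(t)$ is a Poisson equation version of the one in \cite{LS}.

In Section 2 we first prove three lemmas and then the main theorems. We finish with a limitation on stabilization by the randomly switched feedback proposed in \cite{LS}.

\section{Optimal decay rates}

Throughout, $\S$ has at least two states, and $Q=(q_{ij})$ is conservative, irreducible and recurrent, with $q_i=-q_{ii}<\infty$. In particular the chain does not explode. The initial point $(x_0,i_0)$ is deterministic, and \eqref{sde} is assumed to have a global strong solution. The function $c:\S\to\R$ is bounded and may change sign. Constants $C$ may depend on the data, including $i_0$, but not on the time variables.

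\begin{defn}
A positive nonincreasing function $\psi\in C^1(\R^+)$ is \emph{admissible} if $\psi(t)\to0$ and $\Psi(t)\to\infty$. It is \emph{regular} if, in addition, $(1/\psi)'(t)$ has a limit in $[0,\infty]$. For admissible $\psi$ set
\[
A_t=\int_0^t\psi(s)c_{\La_s}\,\d s,\qquad M(t)=\E e^{-A_t},\qquad
\gamma=-\limsup_{t\to\infty}\frac{\log M(t)}{\Psi(t)} .
\]
\end{defn}

Admissibility is the assumption of \cite{LS}, and it is in force from now on. Regularity is the analogue of a usual step size condition, cf.\ \cite[(A1)]{BCDKM}. It holds for $(1+t)^{-\beta}$ with $0<\beta\le1$. The first lemma says that $M$ is exactly the best bound obtainable from \eqref{A}, so that $\gamma$ is the optimal order.

\begin{lem}\label{red}
If \eqref{A} holds, then $\E|X_t|^p\le\rho(0,x_0)M(t)$. For every $Q,c,\psi,p$ there is an equation satisfying \eqref{A} for which $\E|X_t|^p=|x_0|^pM(t)$.
\end{lem}

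\begin{proof}
Condition on the whole path of $\La$. Then $B$ is still a Brownian motion, and It\^o's formula shows that $\rho(t,X_t)e^{A_t}$ is a nonnegative local supermartingale. Hence $\E[\rho(t,X_t)\mid\La]\le\rho(0,x_0)e^{-A_t}$, which gives the first claim. For the second, take $\sigma=0$ and $b(t,x,i)=-c_i\psi(t)x/p$. Then $|X_t|^p=|x_0|^pe^{-A_t}$, and \eqref{A} holds with $\rho(t,x)=(|x|^2+e^{-2\|c\|_\infty\Psi(t)/p})^{p/2}$.
\end{proof}

Fix $o\in\S$ and let $\tau=\inf\{t\ge0:\La_t=o\}$. Write $\p_j$ for the law of the chain started at $j$, and put $\p_*=\sum_{j\ne o}(q_{oj}/q_o)\p_j$. Under $\p_*$, $\tau$ is the length of an excursion from $o$. Define
\[
\Pi(r)=q_o\p_*(\tau>r),\quad m(r)=1+\int_0^r\Pi(u)\,\d u,\quad
\mu_k=\one_o(k)+q_o\E_*\int_0^\tau\one_k(\La_r)\,\d r .
\]
Then $\mu$ is the invariant measure with $\mu_o=1$, and its mass is $m:=m(\infty)$. The chain is positive recurrent if and only if $m<\infty$, and in that case $\pi=\mu/m$.

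An excursion visits any given $k\ne o$ with positive probability. Therefore
\begin{equation}\label{tail}
\p_k(\tau>r)\le C_k\Pi(r),\qquad r\ge0 .
\end{equation}
For a finite set $K$ put $\ell_K=\int_0^\tau\one_K(\La_r)\,\d r$. Under $\p_k$, $k\neq o$, the time spent at $k$ before $\tau$ is exponentially distributed. So there is $\eta>0$ with
\begin{equation}\label{occ}
\sup_{i\in\S}\p_i(\ell_K>r)\le Ce^{-\eta r},\qquad r\ge0 .
\end{equation}

\begin{lem}\label{exc}
If $c\le\beta$ outside a finite set, then as $t\to\infty$,
\[
\log M(t)\ge-\beta\Psi(t)+(1+o(1))\log\p_*(\tau>t).
\]
\end{lem}

\begin{proof}
Let $K$ be that finite set and let $H(t)=-\log\p_*(\tau>t)$, which tends to $\infty$. By \eqref{occ} there is $r_t=O(H(t))$ with $\p_*(\tau>t,\ \ell_K\le r_t)\ge\frac12e^{-H(t)}$. Let $\xi$ be the time of the first jump out of $o$; then $\p(\xi\le1)>0$. By considering the excursion which starts at $\xi$, we see that with probability at least $\frac12\p(\xi\le1)e^{-H(t)}$ the chain spends at most $1+r_t$ units of time in $K$ during $[0,t]$. Since $\psi$ is nonincreasing, on this event $A_t\le\beta\Psi(t)+C\Psi(1+r_t)$. Finally $\Psi(1+r_t)=o(H(t))$, because $\psi\to0$.
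\end{proof}

For the matching estimates we use the operator $\A=\partial_s+Q-\psi(s)c$. If $F$, $\partial_sF$ and $QF$ are bounded on $[0,t]\times\S$, then Dynkin's formula reads
\begin{equation}\label{dyn}
\E[e^{-A_t}F(t,\La_t)]=F(0,i_0)+\int_0^t\E[e^{-A_s}\A F(s,\La_s)]\,\d s .
\end{equation}
Let $c$ have finite support, let $g\in C^1(\R^+)$ be monotone, and let $0\le s<T<\infty$. Set
\begin{gather*}
U(s,i)=\E_i\,g((s+\tau)\wedge T),\qquad h_i=-\E_i\int_0^\tau c_{\La_r}\,\d r,\\
V(s,i)=U(s,i)+\psi(s)g(s)h_i,\qquad
D_Tg(s)=g'(s)+\int_0^{T-s}g'(s+r)\Pi(r)\,\d r .
\end{gather*}
The function $h$ is bounded by \eqref{occ}. The function $U$ evaluates the weight $g$ at the next visit to $o$. As a result, long excursions enter only through $D_Tg$.

\begin{lem}\label{lyap}
With this notation,
\begin{gather}
(\partial_s+Q)U=D_Tg\,\one_o,\qquad Qh=c-\mu(c)\one_o,\label{id1}\\
|U(s,k)-g(s)|\le C_k|D_Tg(s)|,\label{id2}\\
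\A V=(D_Tg-\mu(c)\psi g)\one_o+(\psi g)'h-\psi c\,(V-g).\label{id3}
\end{gather}
Suppose also that $g>0$, and fix $\veps\in(0,1)$. Then for all $t<T$ with $g(T)\ge\veps g(t)$,
\begin{equation}\label{key}
\begin{split}
g(t)M(t)\le{}& C+C|D_Tg(0)|\\
&+C\int_0^t\Big[(D_Tg-\mu(c)\psi g)^++\psi|D_Tg|+(\psi^2+|\psi'|)g\Big](s)\,M(s)\,\d s,
\end{split}
\end{equation}
where $C$ does not depend on $t$ or $T$.
\end{lem}

\begin{proof}
For $i\ne o$, conditioning on the first jump gives $(\partial_s+Q)U(s,i)=0$ and $Qh(i)=c_i$. At $o$ we have $U(s,o)=g(s)$ and $h_o=0$. Hence
\[
QU(s,o)=q_o\E_*[g((s+\tau)\wedge T)-g(s)]=D_Tg(s)-g'(s)
\]
and $Qh(o)=c_o-\mu(c)$. This proves \eqref{id1}, and \eqref{id3} follows by substitution. Next,
\[
U(s,k)-g(s)=\int_0^{T-s}g'(s+r)\p_k(\tau>r)\,\d r .
\]
Since $g'$ has constant sign, \eqref{tail} gives \eqref{id2}. For the same reason $|g'|\le|D_Tg|$.

The functions $V$ and $\partial_sV$ are bounded on $[0,t]\times\S$, and so is $QV$ by \eqref{id1}. Apply \eqref{dyn} to $V$. As $c$ has finite support, \eqref{id2} gives $|c(V-g)|\le C(|D_Tg|+\psi g)$. Also $V(0,i_0)\le C+C|D_Tg(0)|$. Thus $\E[e^{-A_t}V(t,\La_t)]$ is at most the right side of \eqref{key}. For large $t$,
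\[
V(t,\cdot)\ge(\veps-\psi(t)\|h\|_\infty)g(t)\ge\veps g(t)/2,
\]
which proves \eqref{key} for such $t$. For $t$ in a bounded interval it suffices to enlarge $C$.
\end{proof}

We can now give the first main result. Put
\[
\nu=\sup\{a\ge0:\E_*\tau^a<\infty\},\qquad
\alpha=\sup\{a\ge0:\E_*e^{a\Psi(\tau)}<\infty\}.
\]
For a positive recurrent chain $\nu\in[1,\infty]$, and we read $(1-1/\nu)\alpha$ as $0$ when $\nu=1$. If $\psi(t)=1/(1+t)$, then $\alpha=\nu$. Let $\underline c$ and $\overline c$ be the lower and upper limits of $c_i$ as $i$ leaves every finite set. If $\S$ is finite, then $\nu=\alpha=\infty$, and we set $\underline c=\overline c=0$.

\begin{thm}\label{main}
Let $(\La_t)$ be positive recurrent and let $c$ be bounded. For every admissible $\psi$,
\begin{equation}\label{bounds}
\min\Big\{\pi(c),\ \underline c+\Big(1-\frac1\nu\Big)\alpha\Big\}\le\gamma\le\min\{\pi(c),\ \overline c+\alpha\}.
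\end{equation}
If $\psi$ is regular, the factor $1-1/\nu$ can be replaced by $1$. In particular, if $\psi$ is regular and $\underline c=\overline c=c_\infty$, then
\[
\gamma=\min\{\pi(c),\ c_\infty+\alpha\}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: upper bounds on $\gamma$.} Since $\E c_{\La_s}\to\pi(c)$, Jensen's inequality gives $\log M(t)\ge-(\pi(c)+o(1))\Psi(t)$. So $\gamma\le\pi(c)$.

Let $a>\alpha$. Then $\p_*(\tau>t)\ge e^{-a\Psi(t)}$ for arbitrarily large $t$, since otherwise $\E_*e^{a'\Psi(\tau)}$ would be finite for all $a'<a$. Lemma \ref{exc} gives $\gamma\le\beta+a$ for every $\beta>\overline c$. Hence $\gamma\le\overline c+\alpha$.

\emph{Step 2: a reduction.} Let $\alpha'=\alpha$ if $\psi$ is regular, and $\alpha'=(1-1/\nu)\alpha$ otherwise. If $\beta<\underline c$, then $c\ge\beta+(c-\beta)\one_K$ for all sufficiently large finite sets $K$. The $\pi$-mean of the right side tends to $\pi(c)$ as $K\uparrow\S$. Moreover $\gamma$ is nondecreasing in $c$, and adding a constant to $c$ adds the same constant to $\gamma$. It therefore suffices to show that $\gamma\ge a$ whenever $c$ has finite support and $a<\min\{\pi(c),\alpha'\}$.

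Fix such $c$ and $a$. Since $am<\mu(c)$, we can choose $R>0$ with $a\,m(R)<\mu(c)$. Take $g=e^{a\Psi}$ and $T=t+R$, so that $g(T)\ge e^{-|a|R\psi(0)}g(t)$. We claim that for $s\le t$,
\begin{equation}\label{claim}
|D_Tg|\le C\psi g,\qquad (D_Tg-\mu(c)\psi g)^+\le\varphi g,
\end{equation}
where $\varphi\in L^1(\R^+)$ does not depend on $t$. Given the claim, \eqref{key} and Gronwall's inequality yield
\[
\log(g(t)M(t))\le C+C\int_0^t(\varphi+|\psi'|+\psi^2)\,\d s=o(\Psi(t)).
\]
Thus $\gamma\ge a$, and it remains to prove \eqref{claim}.

\emph{Step 3: the case $a\le0$.} Here $|g'|$ is nonincreasing, so $|D_Tg|\le|a|m\psi g$. Keeping only $r\le R$ in the integral defining $D_Tg$, we get for large $s$
\[
D_Tg(s)\le a\,m(R)e^{aR\psi(s)}\psi(s+R)g(s)\le\mu(c)\psi(s+R)g(s).
\]
For large $s$ we may therefore take $\varphi(s)=|\mu(c)|(\psi(s)-\psi(s+R))$, which is integrable.

\emph{Step 4: the case $a>0$.} Put
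\[
w(s,r)=\frac{g'(s+r)}{g'(s)}=\frac{\psi(s+r)}{\psi(s)}\,e^{a(\Psi(s+r)-\Psi(s))}.
\]
Then
\[
0\le D_Tg(s)\le a\psi(s)g(s)\Big(1+\int_0^\infty w(s,r)\Pi(r)\,\d r\Big),
\]
and $\limsup_{s\to\infty}w(s,r)\le1$ for each $r$. Suppose that $\sup_sw(s,r)$ is integrable against $\Pi(r)\,\d r$. Then the bracket is bounded, and by Fatou's lemma its upper limit is at most $m$. Since $am<\mu(c)$, \eqref{claim} holds with a bounded $\varphi$ of compact support.

We now verify the integrability. By concavity, $\Psi(s+r)-\Psi(s)\le\Psi(r)$, so $w(s,r)\le e^{a\Psi(r)}$. If $a<(1-1/\nu)\alpha$, H\"older's inequality gives
\[
\int_0^\infty e^{a\Psi(r)}\Pi(r)\,\d r\le q_o\E_*[\tau e^{a\Psi(\tau)}]<\infty .
\]
Suppose instead that $(1/\psi)'\to l\in[0,\infty]$ and $a<\alpha$. Since $\psi'/\psi=-\psi\,(1/\psi)'$,
\[
w(s,r)=\exp\int_s^{s+r}\psi(u)\big(a-(1/\psi)'(u)\big)\,\d u .
\]
If $a<l$, then $w$ is bounded, and $\Pi$ is integrable. If $a\ge l$, choose $\veps>0$ with $a+2\veps<\alpha$. We have $\psi(r)\ge C^{-1}e^{-(l+\veps)\Psi(r)}$, and therefore
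\[
w(s,r)\le Ce^{(a-l+\veps)\Psi(r)}\le C\psi(r)e^{(a+2\veps)\Psi(r)} .
\]
The integral of the last function against $\Pi$ is at most $C\E_*e^{(a+2\veps)\Psi(\tau)}<\infty$.
\end{proof}

For finite $\S$ we obtain $\gamma=\pi(c)$. So the order in \cite[Theorem 2.4]{LS} cannot be improved, and the order in \cite[Proposition 2.5]{LS} can be raised to $\pi(c)$ and no further. The theorem also identifies the chains for which \eqref{avg} is always valid.

\begin{cor}
Let $(\La_t)$ be positive recurrent. If $\E_*e^{\eta\tau}<\infty$ for some $\eta>0$, then $\gamma=\pi(c)$ for all admissible $\psi$ and all bounded $c$. Otherwise there is an admissible $\psi$ such that $\gamma=0$ for every finitely supported $c\ge0$.
\end{cor}

\begin{proof}
In the first case $\nu=\alpha=\infty$, because $\Psi(t)=o(t)$. In the second, choose $t_n\ge4^n$ with $\p_*(\tau>t_n)\ge\exp(-4^{-n}t_n)$, and put $\psi(s)=\sum_{n\geq1}2^{-n}e^{-s/t_n}$. Then $\Psi(t_n)\ge2^{-n-1}t_n$. Hence $\psi$ is admissible and $e^{a\Psi(t_n)}\p_*(\tau>t_n)\to\infty$ for all $a>0$. Thus $\alpha=0$, and \eqref{bounds} gives $\gamma=0$.
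\end{proof}

The factor $1-1/\nu$ came from H\"older's inequality. The next example shows that it is sharp.

\begin{prop}\label{irr}
Suppose that $\Pi(t)\asymp t^{-\nu}$ as $t\to\infty$, with $1<\nu<\infty$. There is a completely monotone admissible $\psi$ with $\alpha=\nu$ such that, for $c=k\one_o$ and every $k>0$,
\[
\gamma=\min\{\pi(c),\ \nu-1\}.
\]
\end{prop}

\begin{proof}
Put $t_n=e^{n!}$, $s_n=t_n/n!$ and $\psi(s)=\sum_{n\ge1}s_n^{-1}e^{-s/t_n}$. Then $\Psi(t)=\sum_nn!\,(1-e^{-t/t_n})$, and
\[
\Psi(s_{n+1})\le\sum_{j\le n}j!+s_{n+1}\sum_{j>n}s_j^{-1}=(1+o(1))\,n! .
\]
It follows that $\Psi(s_n)=o(n!)$ and $\Psi(nt_n)\sim n!$. Since $\log s_n\sim\log(nt_n)\sim n!$, we get $\limsup_{t\to\infty}\Psi(t)/\log t=1$. Hence $\alpha=\nu$.

By \eqref{bounds} it remains to prove $\gamma\le\nu-1$. Decompose according to the last exit from $o$. The probability that the chain avoids $o$ during $[s_n,nt_n]$ is then at least
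\[
\int_0^{s_n}\p(\La_u=o)\,\Pi(nt_n-u)\,\d u\ge C^{-1}s_n(nt_n)^{-\nu}=e^{-(\nu-1+o(1))n!}.
\]
On this event $A_{nt_n}\le k\Psi(s_n)=o(n!)$. So $\log M(nt_n)\ge-(\nu-1+o(1))\Psi(nt_n)$.
\end{proof}

We turn to the precise decay for $\psi(t)=1/(1+t)$, the question raised after formula (1.7) of \cite{LS}. For a positive recurrent chain define
\[
\theta(s)=\frac{m}{(1+s)\,m(1+s)},\qquad G(t)=\exp\int_0^t\theta(s)\,\d s .
\]
The function $(1+s)\theta(s)$ is at most $m$ and decreases to $1$. So $G(t)/(1+t)$ is nondecreasing and slowly varying. By Fubini's theorem it is bounded if and only if
\begin{equation}\label{llogl}
\E_*[\tau\log^+\tau]<\infty .
\end{equation}

\begin{thm}\label{two}
Let $(\La_t)$ be positive recurrent, let $\psi(t)=1/(1+t)$, and let $c=c_\infty$ outside a finite set. Put $\lambda=\pi(c)-c_\infty$. If $\lambda=1$, assume \eqref{llogl}. Then
\begin{equation}\label{exact}
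M(t)\asymp(1+t)^{-c_\infty}\,\frac{\E_*[G(\tau\wedge t)^\lambda]}{G(t)^\lambda},\qquad t\ge0 .
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] if $\lambda<1$ and $\lambda\ne0$, then $M(t)\asymp(1+t)^{-\pi(c)}$ if and only if \eqref{llogl} holds;
\item[(ii)] if $\lambda>1$, then $M(t)\asymp(1+t)^{-\pi(c)}$ if and only if $\E_*\tau^\lambda<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
We may assume $c_\infty=0$, so that $c$ vanishes outside a finite set $K$ and $\mu(c)=\lambda m$. Put
\[
g=G^\lambda,\qquad \Theta(t)=\E_*g(\tau\wedge t),\qquad T=2t+1,\qquad \bar s=1+s .
\]
We must prove $gM\asymp\Theta$. Note that $g(2s+1)\asymp g(s)$. If $\lambda\le1$, then $g(s)\le C\bar s$, and so $\Theta\asymp1$. If $\lambda>1$, then $\Theta$ is nondecreasing and at least $1$.

\emph{Step 1: an estimate of $D_Tg$.} For $\delta\ge0$ let
\[
\varphi_\delta(s)=\frac1{\bar s}\int_0^\infty\min\Big\{\frac r{\bar s},\Big(\frac{\bar s}r\Big)^\delta\Big\}\Pi(r)\,\d r .
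\]
By Fubini's theorem, $\varphi_\delta$ is integrable for $\delta>0$, and $\varphi_0$ is integrable under \eqref{llogl}. The function $G$ was chosen so that $\mu(c)\psi(s)g(s)=m(\bar s)g'(s)$. For $s\le t$ we have $T-s\ge\bar s$, and hence
\begin{equation}\label{split}
\begin{split}
D_Tg(s)-\mu(c)\psi(s)g(s)={}&\int_0^{\bar s}(g'(s+r)-g'(s))\Pi(r)\,\d r\\
&+\int_{\bar s}^{T-s}g'(s+r)\Pi(r)\,\d r .
\end{split}
\end{equation}
Since $r\Pi(r)\le m(r)$, we have $|\theta'(s)|\le C\bar s^{-2}$ and $|g''(s)|\le Cg(s)\bar s^{-2}$. So $|g'(s+r)-g'(s)|\le Cg(s)r\bar s^{-2}$ in the first integral.

If $\lambda<1$, fix $\delta\in(0,1)$ with $\lambda<1-\delta$. If $\lambda=1$, put $\delta=0$. In both cases $g(s+r)\le Cg(s)(1+r/\bar s)^{1-\delta}$. So $|g'(s+r)|\le Cg(s)\bar s^{-1}(\bar s/r)^\delta$ in the second integral.

If $\lambda>1$, put $\delta=1$. Now $g'(s+r)\le Cg'(r)$ for $r\ge\bar s$, so the second integral is at most $C\Theta(T)\le C\Theta(t)$. In every case $\varphi_\delta$ is integrable and
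\begin{equation}\label{err}
|D_Tg-\mu(c)\psi g|(s)\le C\varphi_\delta(s)g(s)+C\Theta(t)\one_{\{\lambda>1\}},\qquad s\le t .
\end{equation}

\emph{Step 2: $M$ is integrable if $\lambda>1$.} Let $v_i=\E_i\tau$, so that $Qv=m\one_o-1$. For $W(s,i)=1+s+\lambda v_i+h_i$, \eqref{id1} gives
\[
\A W=1-\lambda-\psi c\,(\lambda v+h).
\]
The function $c(\lambda v+h)$ is bounded. So there is $s_0$ such that $W\ge0$ and $\A W\le-(\lambda-1)/2$ for $s\ge s_0$. Apply Dynkin's formula up to the exit times of finite sets and use Fatou's lemma. This gives $\E v_{\La_{s_0}}\le v_{i_0}+ms_0$ and
\[
\frac{\lambda-1}2\int_{s_0}^\infty M(s)\,\d s\le\E[e^{-A_{s_0}}W(s_0,\La_{s_0})]<\infty .
\]

\emph{Step 3: the upper bound.} Insert \eqref{err} into \eqref{key}, and use Step 2 and $|\psi'|=\psi^2$. We get
\[
g(t)M(t)\le C\Theta(t)+C\int_0^t(\varphi_\delta+\psi^2)(s)\,g(s)M(s)\,\d s .
\]
Gronwall's inequality gives $gM\le C\Theta$.

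\emph{Step 4: the lower bound for $\lambda\le1$.} Let $f=\log G$, and let $U$ be built from $f$ in place of $g$. We have $m(\bar s)f'(s)=m\psi(s)$, $|f''(s)|\le C\bar s^{-2}$ and $f'(s+r)\le m/r$. The splitting in \eqref{split} therefore gives $|D_Tf-m\psi|\le C\varphi_1$ on $[0,t]$. By \eqref{id1},
\[
(\partial_s+Q)(\lambda U+\psi h)=\psi c+O(\varphi_1+\psi^2).
\]
Moreover $U(t,\cdot)=f(t)+O(1)$ uniformly on $\S$. By \eqref{id2}, $U(s,i)=f(s)+O(1)$ for $i\in\{o,i_0\}$. For these $i$, Dynkin's formula gives
\[
\E[A_t-A_s\mid\La_s=i]=\lambda(f(t)-f(s))+O(1),
\]
uniformly in $0\le s\le t$. By Jensen's inequality,
\begin{equation}\label{jensen}
\E[e^{-(A_t-A_s)}\mid\La_s=i]\ge C^{-1}g(s)/g(t).
\end{equation}
Taking $s=0$ and $i=i_0$ gives $gM\ge C^{-1}$, which settles the case $\lambda\le1$. The estimate \eqref{jensen} itself holds for every $\lambda$.

\emph{Step 5: the lower bound for $\lambda>1$.} Write $\hat g(r)=g(r\wedge t)$. Restrict to the event $\xi\le1$, with $\xi$ as in Lemma \ref{exc}. If the excursion starting at $\xi$ ends before $t$, apply \eqref{jensen} at its end. Since $g$ is increasing and $\psi\leq 1$, the strong Markov property gives
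\begin{equation}\label{low}
g(t)M(t)\ge C^{-1}\E_*\big[\hat g(\tau)e^{-\|c\|_\infty\ell_K}\big].
\end{equation}
We have $\hat g(r+u)\le C(\hat g(r)+\hat g(u))$. So the Markov property at time $r$ yields
\[
\E_*[\hat g(\tau)\ell_K]\le C\,\E_*\int_0^\tau\one_K(\La_r)\hat g(r)\,\d r+C\max_{k\in K}\E_k\hat g(\tau).
\]
The last term is at most $C\Theta(t)$ by \eqref{tail}. So is the preceding term, because $\hat g$ is nondecreasing and, by \eqref{occ},
\[
\E_*\int_u^\infty\one_{\{r<\tau\}}\one_K(\La_r)\,\d r\le C\p_*(\tau>u),\qquad u\ge0 .
\]
Thus $\ell_K$ has mean at most $C$ under the probability measure $\Theta(t)^{-1}\hat g(\tau)\,\d\p_*$. Jensen's inequality in \eqref{low} gives $gM\ge C^{-1}\Theta$. This proves \eqref{exact}.

\emph{Step 6: the consequences.} Assertion (i) follows from $\Theta\asymp1$ and the criterion \eqref{llogl}. In (ii), $\E_*\tau^\lambda<\infty$ implies $G(t)\asymp1+t$ and $\Theta\asymp1$, which is sufficient. Conversely, suppose that $M(t)\le C(1+t)^{-\lambda}$. By \eqref{exact}, $\p_*(\tau>t)\le C(1+t)^{-\lambda}$, so \eqref{llogl} holds. Then \eqref{exact} shows that $\E_*(1+\tau\wedge t)^\lambda$ is bounded in $t$.
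\end{proof}

We can now answer the questions of the introduction. In Example \ref{ex1} we have $\E X_t^2=x_0^2M(t)$ and $\lambda=k\pi_0$. With $o=0$,
\[
\Pi(t)=\sum_{j\geq1}j^{-\nu-1}e^{-t/j}\sim\Gamma(\nu)t^{-\nu}.
\]
So \eqref{llogl} holds, and \eqref{exact} becomes \eqref{three}. In Example \ref{ex2},
\[
\E X_t^2=x_0^2\,\E\exp\Big(-\int_0^t\Big(\one_{\{\La_s=0\}}+\frac{\one_{\{\La_s\ne0\}}}{1+s}\Big)\d s\Big).
\]
Since $1\ge(1+k)/(1+s)$ for $s\ge k$, comparison with Example \ref{ex1} for large $k$ gives $\E X_t^2\le Ct^{-1-\nu}$. One excursion which starts before time $1$ and lasts longer than $t$ gives the reverse inequality.

For a null recurrent chain there is no stationary mean. The last theorem shows that $\psi$ should then be compared with $\Pi$. For $0\le a<\nu<1$ let
\[
\Phi(a)=a\int_0^\infty(1+u)^{a-1}u^{-\nu}\,\d u=\frac{a\,\Gamma(1-\nu)\Gamma(\nu-a)}{\Gamma(1-a)},\qquad \Phi(\nu)=\infty .
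\]
This is the classical multiplier by which the generator of a $\nu$-stable subordinator acts on powers. It is a continuous increasing bijection from $[0,\nu]$ onto $[0,\infty]$.

\begin{thm}\label{null}
Let $\Pi$ be regularly varying with index $-\nu$, where $0<\nu<1$. Let $c$ have finite support and $\mu(c)>0$. Let $\psi$ be admissible with $\psi(t)/\Pi(t)\to\kappa\in[0,\infty]$. Then
\[
\lim_{t\to\infty}\frac{\log M(t)}{\log t}=-\chi,\qquad\text{where }\ \Phi(\chi)=\kappa\,\mu(c).
\]
\end{thm}

\begin{proof}
Fix $a\in[0,\nu)$ and $R\ge1$. Take $g(s)=\bar s^{\,a}$, where $\bar s=1+s$, and define $T$ by $1+T=(1+R)(1+t)$. For $s\le t$,
\[
\frac{D_Tg(s)}{g(s)}=\frac a{\bar s}+a\int_0^{(T-s)/\bar s}(1+u)^{a-1}\Pi(\bar su)\,\d u,\qquad \frac{T-s}{\bar s}\ge R .
\]
Let $\Phi_R$ be defined as $\Phi$, with the integral restricted to $[0,R]$. We have $s\Pi(s)\to\infty$. So Potter's bounds \cite[Theorem 1.5.6]{BGT} and dominated convergence give
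\begin{equation}\label{rv}
(\Phi_R(a)+o(1))\Pi(s)\le\frac{D_Tg(s)}{g(s)}\le(\Phi(a)+o(1))\Pi(s)
\end{equation}
as $s\to\infty$, uniformly in $t\ge s$.

Let $K$ be the support of $c$. For $\veps>0$, let $h^\pm$ and $V^\pm$ be built from $c^\pm=c\pm\veps\one_K$. The operator $\A$ still refers to $c$, so \eqref{id3} gives
\begin{equation}\label{pm}
\begin{split}
\A V^\pm={}&(D_Tg-\mu(c^\pm)\psi g)\one_o+(\psi g)'h^\pm\\
&+\psi\big[\pm\veps\one_KV^\pm-c^\pm(V^\pm-g)\big].
\end{split}
\end{equation}
By \eqref{id2} and \eqref{rv}, $V^\pm/g\to1$ on $K$. Also $U\ge g$ on $\S$. Hence there is $s_0$, independent of $t$, such that on $[s_0,t]$ we have $V^\pm\ge g/2$ and the square bracket in \eqref{pm} is zero or has the sign $\pm$. On this interval $|(\psi g)'h^\pm|\le\varphi V^\pm$, where
\[
\varphi(s)=C\big(|\psi'(s)|+\psi(s)/\bar s\big),\qquad \int_0^t\varphi(s)\,\d s=o(\log t).
\]

Put $y^\pm(s)=\E[e^{-A_s}V^\pm(s,\La_s)]$. Since $g(T)=(1+R)^ag(t)$, we have $y^\pm(t)\asymp g(t)M(t)$. Furthermore $y^\pm(s_0)\asymp1$ uniformly in $t$. Indeed, the lower bound follows from $V^\pm\ge g/2$. The upper bound follows from \eqref{dyn}, \eqref{id2} and \eqref{pm}, because $a<\nu$ makes $D_Tg$ bounded on $[0,s_0]$ uniformly in $T$.

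Suppose that $a<\chi$ or $a=0$. Choose $\veps$ so small that $\mu(c^-)>0$ and, if $a>0$, also $\Phi(a)<\kappa\mu(c^-)$. After enlarging $s_0$, \eqref{rv} gives $D_Tg\le\mu(c^-)\psi g$ on $[s_0,t]$; for $a=0$ this is clear, since $D_Tg=0$. Hence $(y^-)'\le\varphi y^-$ almost everywhere on this interval, and $M(t)\le t^{-a+o(1)}$.

Suppose that $\chi<a<\nu$. Choose $R$ and $\veps$ with $\Phi_R(a)>\kappa\mu(c^+)$. In the same way $(y^+)'\ge-\varphi y^+$, and $M(t)\ge t^{-a+o(1)}$. If $\chi=\nu$, the bound $M(t)\ge t^{-\nu+o(1)}$ follows instead from Lemma \ref{exc} with $\beta=0$. Letting $a$ tend to $\chi$ completes the proof.
\end{proof}

\begin{rem}
The transition in Theorem \ref{main} concerns moments only. For every positive recurrent chain, the ergodic theorem and integration by parts give $A_t/\Psi(t)\to\pi(c)$ a.s. The supermartingale in Lemma \ref{red} is a.s.\ bounded. So \eqref{A} implies $\limsup_{t\to\infty}\log|X_t|^p/\Psi(t)\le-\pi(c)$ a.s., whatever the value of $\alpha$.
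\end{rem}

We close with the stabilization scheme of \cite{LS}, in which the system is observed and controlled only while an independent chain is in a designated state $o$. Let the chain be positive recurrent with $\nu<\infty$, and consider the scalar equation
\[
\d X_t=u(t,X_t)\one_{\{\La_t=o\}}\,\d t+\sqrt{\frac\beta{1+t}}\,X_t\,\d B_t,\qquad x_0\ne0,\quad\beta>0 .
\]
Without control, $\E X_t^2=x_0^2(1+t)^\beta$. Take any feedback which gives a global strong solution and satisfies $|u(t,x)|\le k(t)|x|$ with $k$ locally bounded. Then $X$ never vanishes, and the first excursion gives
\[
\E X_t^2\ge\E[X_\xi^2;\ \xi\le1]\Big(\frac{1+t}2\Big)^\beta\,\p_*(\tau>t),\qquad t\ge1 .
\]
Hence $\limsup_{t\to\infty}\log\E X_t^2/\log t\ge\beta-\nu$, however large the gain $k(t)$ is. In particular, mean square stabilization by such a feedback is impossible if $\beta>\nu$. On the other hand, the feedback $u(t,x)=-kx/(2(1+t))$ corresponds to $c=k\one_o-\beta$. By Theorem \ref{main} it attains the exponent $\beta-\nu$ as soon as $k\ge\nu/\pi_o$. Thus the best polynomial order is already reached by a gain which tends to zero.

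\end{document}
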